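# Evaluating Event-Triggered Interventions from a Fixed-Time Micro-Randomized Trial under Shift Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Micro-randomized trials (MRTs) such as HeartSteps randomize at fixed clock times, whereas a deployed intervention can wait for an opportune moment. We ask whether such a trial can evaluate waiting rules that it never ran. The obstacle is that treatment has probability zero at every minute but one. We assume bounded outcomes and shift invariance: during the wait, neither the law of the recent sensor record nor the effect given that record depends on the clock. The effect of every waiting rule is then identified by a known weight computed from the minutes before randomization. For a rule that waits for an event, the weight has second moment exactly $E\{(1+2\tau)1(\tau<\infty)\}$, where $\tau$ is the wait. For every stationary sensor law, we find the minimax error for each such rule up to constants.

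We then compare designs, assuming independent decision points, a stationary ergodic non-periodic record, and constant availability. In the worst case over rules with a given deadline, the fixed-time trial is asymptotically minimax, including the constant, among all trials with the same treatment budget, even adaptive ones. We also obtain the minimax regret rate for choosing among finitely many rules under a conditional form of shift invariance.

## 1. Introduction

Mobile health interventions aim to give support at the moment when it will help most. In an MRT, each participant is randomized at many decision points (Klasnja et al., 2015), and the results are summarized by causal excursion effects (CEEs; Boruvka et al., 2018). These effects indicate whether to send a notification at a given decision point. The decision points themselves are usually taken as given.

Our question comes from the analysis of HeartSteps by Yu and Qian (2024). They gave the CEE two time indices, one for the decision point and one for the minute, and found that activity suggestions work better after a sedentary half hour. Their moderator and their functional outcome are two stretches of the same step count record. The moderator can therefore be recomputed at every minute, and one can ask what would have happened had the suggestion *waited* for it.

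Existing approaches to treatment timing mostly use variation in timing. The stratified MRT of Dempsey et al. (2020) randomizes minute by minute. Nie et al. (2021) evaluate and learn when-to-treat policies without a Markov assumption, but need a positive probability of starting treatment in every period. A fixed-time trial violates that condition. Gullapalli et al. (2026) use a fixed-time MRT to study the related problem of scheduling prompts around a habitual behavior.

In off-policy evaluation, ratios of state distributions can replace products of propensities (Liu et al., 2018; see also Liao et al., 2021). That literature works with Markov models and estimated nuisance functions. Our weight is also such a ratio, but it is known and needs no Markov property. The identity behind it is the mass transport principle for stationary sequences (see Holroyd and Peres, 2005), and its moment formula is a form of the recurrence theorem of Kac (1947). To our knowledge, their use to evaluate delivery times absent from a trial is new, as are the minimax results below.

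We consider $n$ participants, $J$ decision points each, bounded outcomes, and rules that choose among $L$ consecutive minutes.

1. Under shift invariance, every waiting rule is identified, and its mean wait controls the size of its weight (Theorem 1).
2. For each stationary sensor law and each event trigger, the law of the wait determines the minimax error up to constants (Theorem 2).
3. For independent decision points and an ergodic, non-periodic, always available record, no trial with treatment budget $p$ improves asymptotically on the worst-case mean squared error $L/(pnJ)$ of the fixed-time trial. A trial run by a fixed rule that favors some recent histories over others is strictly worse (Theorem 3).
4. Under conditional shift invariance, the minimax regret for the hardest class of $M\ge L\ge2$ rules has order $\min[1,\{(1/n+L/(nJ))\log M\}^{1/2}]$ (Theorem 4).

Section 2 describes the timing question in HeartSteps. Section 3 defines and identifies the effect, and Section 4 gives the estimator. Section 5 contains the minimax theory, Section 6 a worked example, and Section 7 a discussion. All proofs are in the Supplementary Material.

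## 2. The HeartSteps MRT and the Timing Question

HeartSteps followed 37 adults for 42 days. Each chose five daily decision times, at least 90 minutes apart. A participant who was available at such a time received a suggestion with probability 0.6. A wristband recorded steps every minute, both before and after each randomization.

Consider the rule "hold the suggestion until the participant is sedentary, and drop it if this takes an hour." Its effect differs from the CEE moderated by being sedentary. A fixed clock tends to meet a sedentary spell in its middle, while the rule, whenever it waits, meets the spell at its first minute. Section 6 shows that the two effects can have opposite signs.

This leaves three questions. Can the trial evaluate the rule? How much precision is lost? Would a trial that experimented with timing have done better?

## 3. Preliminaries

### 3.1 Notation and Observed Data

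Participants are independent and identically distributed. We call the period around a decision point a *window*, so there are $N=nJ$ windows. We usually suppress the participant index $i$ and the decision point index $j$. Unless $j$ is fixed, expectations also average over $j\in[J]=\{1,\dots,J\}$. Let $G_j$ denote a participant's data from her first $j-1$ windows.

Minute 0 is the scheduled decision time. Let $X_s$ be the record at minute $s$ if no suggestion is sent in this window, with earlier windows following the trial protocol. It takes values in a countable set. It contains the step count, an availability indicator $I_s$, and any running summaries. The *recent history* is
$$Z_s=(X_{s-r},\dots,X_s),$$
where the look-back $r$ is finite and long enough for the rules considered. We observe $Z_0$, the treatment indicator $A$, and the record that follows.

### 3.2 Potential Outcomes and Causal Effects

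Let $g$ map $T$ consecutive step counts into $[-1,1]$. We scale it to equal $-1$ on the zero curve and to attain $+1$. Examples are a capped total, or the capped log count in the $t$-th minute. Varying $t$ in the latter gives the whole response curve.

Let $R_s(1)$ be $g$ applied to minutes $s+1,\dots,s+T$ when a suggestion is sent at the end of minute $s$. Let $R_s(0)$ be the same summary with no suggestion, so it is a function of $X$. Put $\Delta_s=R_s(1)-R_s(0)$. A suggestion does not alter the record before it is sent, and the next window's treatment comes after these outcomes.

A *rule* $w$ with deadline $L$ sends at a time $\tau\in\{0,\dots,L-1\}$, or does not send ($\tau=\infty$). Given all potential variables, it sends at minute $s$ with probability $w_s(Z_s)$. The known functions $w_s\ge0$ vanish at unavailable minutes and satisfy $\sum_sw_s(Z_s)\le1$ on every path. The excursion effect of the rule is
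$$V(w)=E\sum_{s=0}^{L-1}w_s(Z_s)\Delta_s .$$

A *trigger* is a rule that sends at the first minute $s<L$ with $S_s=1$. Here $S_s\le I_s$ is a fixed binary function of $(X_{s-r_0},\dots,X_s)$, and $r\ge r_0+L-1$. For a trigger,
$$w_s(Z_s)=S_s\prod_{k=1}^{s}(1-S_{s-k}).$$

### 3.3 Identification

**Assumption 1 (Randomization and consistency).** Given $G_j$ and all potential variables of window $j$, $A$ is Bernoulli$(pI_0)$ for a known $p\in(0,1)$. The observed summary is $R=R_0(A)$, and the observed record is $X$ when $A=0$.

**Assumption 2 (Shift invariance).** For each $j$ and each $s=0,\dots,L-1$:

(a) $Z_s$ has the same law as $Z_0$;

(b) $E(\Delta_s\mid Z_s)=m_j(Z_s)$ for a function $m_j$ that does not depend on $s$.

We say that the assumption holds *conditionally* if it holds given $G_j$, with $m_j$ allowed to depend on $G_j$.

The assumption says that the scheduled minute is not special among the $L$ candidate minutes. It permits arbitrary changes across decision points, hidden states, and long memory. Part (a) can be checked in the untreated windows. Some condition like (b) is needed, because the trial never observes $R_s(1)$ for $s\ge1$.

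Write $q=p(1-p)$ and define
$$W=\sum_{s=0}^{L-1}w_s(Z_0),\qquad \phi=\frac{(A-p)R}{q}.$$
To compute $W$, start a copy of the rule at each of the minutes $0,-1,\dots,-(L-1)$, and count the expected number that fire at minute 0. For a trigger, $W=0$ unless $S_0=1$. If $S_0=1$, then $W$ is the time since the previous minute with $S=1$, capped at $L$.

**Theorem 1 (Identification and the cost of waiting).** *Under Assumptions 1 and 2, every rule satisfies*
$$V(w)=E(W\phi),\qquad EW=P(\tau<\infty),\qquad EW^2\le L\,P(\tau<\infty).$$
*If $w_s\le h$ for all $s$, then*
$$EW^2\le h\,E\{(1+2\tau)1(\tau<\infty)\}.\tag{1}$$
*For a trigger, (1) is an equality with $h=1$, and $\min(W,b)$ is the weight of the same trigger with deadline $b\in\{0,\dots,L\}$.*

For comparison, suppose one ran a new trial with the delivery minute uniform on the $L$ candidates. The inverse probability weight for a deterministic rule would have second moment $L\,P(\tau<\infty)$. The fixed-time weight never exceeds this.

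**Remark 1.** Suppose that after a trigger fires, delivery is delayed by an independent uniform number of minutes in $\{0,\dots,K-1\}$, and Assumption 2 covers the longer deadline. Then (1) applies with $h=1/K$. In terms of the original wait $\tau$, it gives
$$EW^2\le P(\tau<\infty)+\frac2K E\{\tau1(\tau<\infty)\}.$$
The cost is thus governed by the mean wait divided by the precision demanded of the timing.

## 4. A Time-Shift Estimator

We estimate $V(w)$ by
$$\hat V(w)=\frac1N\sum_{i=1}^n\sum_{j=1}^JW_{ij}\phi_{ij}.$$
This is an unbiased average of $n$ independent bounded participant-level terms, so the usual standard error applies. Subtracting a fixed function of the pre-randomization history from $R$ leaves its mean unchanged.

The weight can also be used in the least squares criterion of Yu and Qian (2024). Take no moderator, center $A$ at $p$, and multiply each window's contribution by $W$. For each decision point with $EW>0$ and each outcome minute, the unrestricted population minimizer is $E(W\phi)/EW$. This is the rule's effect per suggestion sent.

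### 4.1 Departures from Shift Invariance

Under Assumption 1 alone, $\hat V$ is unbiased for the weighted CEE $E(W\Delta_0)$. A daily trend in activity therefore cannot create an apparent effect when the suggestion has none. Further protection comes from an augmentation in the style of Robins et al. (1994), which runs the rule forward on the untreated curves.

**Proposition 1.** *Fix $j$ and a bounded working function $\tilde m$. Under Assumptions 1 and 2(b), the score*
$$W\{\phi-\tilde m(Z_0)\}+\frac{1-A}{1-pI_0}\sum_sw_s(Z_s)\tilde m(Z_s)$$
*has absolute bias at most $2\|m_j-\tilde m\|_\infty\sum_{s<L}\mathrm{TV}(Z_s,Z_0)$ for the effect at decision point $j$. Here $\mathrm{TV}$ is the total variation distance between laws.*

A future trial can avoid Assumption 2 by randomizing its clock.

**Proposition 2.** *Suppose Assumption 1 holds with the decision made at an independent uniform minute $U\in\{0,\dots,2L-2\}$. Let $V^\circ$ be the effect of starting $w$ at an independent uniform minute in $\{0,\dots,L-1\}$, and let $\tau$ be the wait from that start. Put*
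$$W^\circ=\frac{2L-1}{L}\sum_sw_s(Z_U)1(0\le U-s<L).$$
*Then, without Assumption 2,*
$$V^\circ=E(W^\circ\phi),\qquad E(W^\circ)^2\le2E\{(1+2\tau)1(\tau<\infty)\}.$$

## 5. Minimax Theory

Let $Q$ be the law of a stationary sequence $(X_s)_{s\in\mathbb Z}$. We use two models.

- In $\mathcal M(Q)$, the untreated record has law $Q$ given $G_j$, and Assumption 2 holds conditionally. Responses may be dependent within a participant.
- In the submodel $\mathcal M_0(Q)$, the $N$ windows are independent and identically distributed, and $(X_s,R_s(1))_s$ is jointly stationary.

The lower bounds over these models hold even when $Q$ is known.

### 5.1 Rate of Convergence

For a trigger, define
$$F(b)=P(b\le\tau<\infty)+\left[\frac{E\{(1+2\tau)1(\tau<b)\}}{N}\right]^{1/2},\qquad
\rho=\min_{b\in\{0,\dots,L\}}F(b)+\frac{P(\tau<\infty)}{\sqrt n}.$$

**Theorem 2 (Error for a given rule).** *Suppose Assumption 1 holds.*

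*(a) If Assumption 2 holds conditionally, then for every rule*
$$\{E(\hat V-V)^2\}^{1/2}\le\{EW^2/(qN)\}^{1/2}+2/\sqrt n .$$

*(b) For every stationary $Q$, every trigger, and all $n$ and $J$,*
$$\frac{\rho}{24}\le\inf_{\tilde V}\sup_{\mathcal M(Q)}\{E(\tilde V-V)^2\}^{1/2}\le\frac{\rho}{\sqrt q}.$$
*The upper bound is achieved by $\hat V$ with weight $\min(W,b)$, where $b$ minimizes $F$.*

The cost of waiting is divided by $nJ$ and does not multiply the between-participant term. The trade-off in $F$ resembles the one for large importance weights in bandits (Ma et al., 2022). Here, truncating the weight amounts to giving the rule an earlier deadline.

### 5.2 Optimality of Fixed Decision Times

A *timing trial* visits the $N$ windows in a fixed order. It sends at most one suggestion in each, at a minute from a bounded range. Whether and when it sends may depend on external randomization, on the untreated records, and on responses in earlier windows. It is *non-adaptive* if it does not use those responses. It has *budget* $p$ if its expected number of suggestions is at most $pN$ under every law.

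For a given trial, put
$$\mathcal E_N=\sup_w\ \inf_{\tilde V}\ \sup_{\mathcal M_0(Q)}E\{\tilde V-V(w)\}^2,$$
where $w$ ranges over all rules with deadline $L$ and finite look-back.

**Assumption 3.** $Q$ is stationary and ergodic, gives probability zero to each single infinite path, and has $I_0=1$ almost surely.

For an ergodic law, the second condition excludes only exactly periodic behavior.

**Theorem 3 (The clock is minimax).** *Let $L\ge2$ and let $Q$ satisfy Assumption 3.*

*(a) The fixed-time trial has $\mathcal E_N\le L/(pN)$. An estimator that does not use $Q$ has mean squared error at most $\{L/p+1/(1-p)\}/N$.*

*(b) Every timing trial with budget $p$, adaptive or not, has*
$$\mathcal E_N\ge\frac{L}{(\sqrt{pN}+\pi\sqrt L)^2}.\tag{2}$$
*More precisely, for each $\epsilon\in(0,1)$ there is a list of $L$ triggers, depending only on $(Q,L,\epsilon)$, such that in every such trial one of them has minimax mean squared error at least $(1-\epsilon)^2$ times this bound.*

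*(c) Suppose a trial applies one fixed rule independently in all windows, and that this rule has weight $D$ with $ED\le p$. Then*
$$\liminf_{N\to\infty}N\mathcal E_N\ge L\,E(1/D).$$
*This exceeds $L/p$ unless $D=p$ almost surely.*

Parts (a) and (b) show that $N\mathcal E_N\to L/p$ for the fixed-time trial, and that no design has a smaller limit. This holds separately for every $Q$ satisfying Assumption 3. In part (c), $D=p$ means that the history at delivery has the same law as at a fixed clock time.

**Remark 2.** The triggers used in (b) may have long memory. However, the proof applies to any $L$ triggers whose events are disjoint and which each fire with probability at least $\alpha$. It then gives $\alpha^2$ times the bound (2). One such list is "send when the current sitting spell reaches exactly $k$ minutes," for $k\in[L]$.

### 5.3 Learning a Rule

Let $\Pi$ be a finite class of rules with deadline $L$. The regret of a learned rule $\hat w$ with deadline $L$ is $\max_{w\in\Pi}V(w)-EV(\hat w)$. In the lower bounds, $\hat w$ need not belong to $\Pi$.

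**Theorem 4 (Regret).** *Let $M\ge L\ge2$. There are a constant $C_p$, depending only on $p$, and an absolute constant $c_0>0$ such that the following hold.*

*(a) Suppose Assumption 1 holds, Assumption 2 holds conditionally, and $|\Pi|\le M$. Then the maximizer of $\hat V$ over $\Pi$ has regret at most*
$$C_p\min\left[1,\left\{\left(\frac1n+\frac{L}{nJ}\right)\log M\right\}^{1/2}\right].$$

*(b) Let $Q$ satisfy Assumption 3 and $R_0(0)\le0$ almost surely. There is a class with $|\Pi|\le M$ on which every non-adaptive timing trial, with any learner, has worst-case regret over $\mathcal M_0(Q)$ at least*
$$c_0\min\{1,(L\log M/N)^{1/2}\}.$$
*For adaptive trials, the same holds with $\log M$ replaced by $\log M/\log L$.*

*(c) There are a record alphabet and a class with $|\Pi|\le M$ such that every timing trial, with any learner, has regret at least $c_0\min\{1,(\log M/n)^{1/2}\}$ under some law satisfying Assumption 2 conditionally.*

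The condition $R_0(0)\le0$ keeps the untreated summary in the lower half of its range, which leaves room for a positive effect. The three parts show that the rate in (a) is minimax among non-adaptive designs, and that adaptation can gain at most a factor of order $\sqrt{\log L}$. When $J\ge L$, the deadline drops out of the rate.

## 6. Numerical Illustration

The following values come from a closed-form calculation in a hypothetical model. Let the sedentary indicator $S_s$ be a stationary symmetric Markov chain that switches with probability $a=1/30$, and let the participant always be available. For a small $\gamma>0$, suppose the conditional effect is $-2\gamma$ in the first five minutes of a sedentary spell, $\gamma$ later in the spell, and zero outside it.

The CEE given $S_0=1$ is
$$\beta=\gamma\{3(1-a)^5-2\}\approx0.53\gamma.$$
A moderation analysis would therefore favor sedentary moments. Yet the trigger of Section 2, with $L=60$, has effect
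$$V=\beta/2-\gamma\{1-(1-a)^{59}\}\approx-0.60\gamma.$$
The estimator $\hat V$ is unbiased for this negative value, using the same fixed-time trial.

Here $P(\tau<\infty)\approx0.932$ and $E\{\tau1(\tau<\infty)\}\approx8.98$, so $EW^2\approx18.9$. Uniform randomization of the delivery minute gives second moment $55.9$. For the different rule that spreads delivery over ten minutes, Remark 1 gives $EW^2\le2.73$.

## 7. Discussion

Under shift invariance, a fixed-time MRT with minute-level data is also an experiment on timing. Behavior moves relative to the clock, so a fixed decision time samples every phase of that behavior. The pre-decision record tells the analyst which phase was sampled.

The main limitation is Assumption 2. HeartSteps participants chose their own decision times, which may coincide with meals or commutes. The conditional version also requires enough separation from the previous window. Proposition 1 addresses failures of part (a). Failures of part (b) call for a design such as that of Proposition 2.

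Theorem 3 concerns the worst case over rules. If only one trigger is of interest, running it directly can be much more efficient. Our effect also describes an excursion in a single window, so it omits the cumulative consequences of retiming every suggestion. Finally, we have not reanalyzed the HeartSteps data.

## Supplementary Material

### A. Proofs of Theorem 1 and Propositions 1 and 2

*Theorem 1.* It suffices to fix $j$. When $I_0=1$, the mean of $\phi$ given the potential variables is $\Delta_0$. When $I_0=0$, we have $W=0$. Hence $E(W\phi)=E(W\Delta_0)$. By Assumption 2,
$$E\{w_s(Z_s)\Delta_s\}=E\{w_s(Z_s)m_j(Z_s)\}=E\{w_s(Z_0)m_j(Z_0)\}=E\{w_s(Z_0)\Delta_0\}.$$
Summing over $s$ gives $V=E(W\phi)$. In the same way, every bounded $f$ satisfies
$$E\{f(Z_\tau)1(\tau<\infty)\}=E\{Wf(Z_0)\}.\tag{3}$$
Taking $f=1$ and using $W\le L$ proves the next two claims.

For any $u_0,\dots,u_{L-1}\in[0,h]$,
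$$\Big(\sum_su_s\Big)^2=\sum_su_s\Big(u_s+2\sum_{k<s}u_k\Big)\le h\sum_s(1+2s)u_s.\tag{4}$$
Take $u_s=w_s(Z_0)$, whose mean is $P(\tau=s)$, to obtain (1).

For a trigger, $w_s(Z_0)$ is binary and nonincreasing in $s$. It therefore equals $1(W>s)$. Thus (4) is an equality with $h=1$, and $\sum_{s<b}w_s(Z_0)=\min(W,b)$. We also obtain
$$F(b)=E(W-b)_++\{E\min(W,b)^2/N\}^{1/2}.\qquad\square\tag{5}$$

*Proposition 1.* Put $f_s=w_s(m_j-\tilde m)$. The score has mean
$$\sum_sEf_s(Z_0)+\sum_sE\{w_s(Z_s)\tilde m(Z_s)\},$$
while the effect is $\sum_sE\{w_s(Z_s)m_j(Z_s)\}$. The difference is $\sum_s\{Ef_s(Z_0)-Ef_s(Z_s)\}$, and $|f_s|\le\|m_j-\tilde m\|_\infty$. $\square$

*Proposition 2.* For any bounded potential variables $H_u$, averaging over $U$ gives
$$\frac{2L-1}LE\{w_s(Z_U)H_U1(0\le U-s<L)\}=\frac1L\sum_{u=0}^{L-1}E\{w_s(Z_{u+s})H_{u+s}\}.$$
Take $H_u=\Delta_u$ and sum over $s$ for the first claim. With $H_u=1$, the right side is $P(\tau=s)$. Inequality (4) and $(2L-1)/L\le2$ then give the second claim. $\square$

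### B. Tools for the Lower Bounds

In the lower bounds we give the analyst all untreated records, which can only help.

Let $\mu$ be a function of the untreated path with values in $[-1,1]$, and let $\mu_s$ be its value on the path shifted by $s$. In the *binary law with mean $\mu$*, the windows are independent with records drawn from $Q$. Given the records, the $R_s(1)$ are independent signs with means $\mu_s$. A treated curve is one of two fixed curves, according to its sign, and carries no other information. These laws belong to $\mathcal M_0(Q)$.

We use four standard facts.

**(F1)** The Kullback–Leibler divergence $\mathrm{KL}(P_x\|P_y)$ between signs with means $x$ and $y$ is at most their $\chi^2$ divergence, $(x-y)^2/(1-y^2)$.

**(F2)** If two data laws have divergence at most $1/4$ and their parameters differ by $\delta$, every estimator has root mean squared error at least $\delta/4$ under one of them. Indeed, the two mean absolute errors sum to at least $\delta(1-\mathrm{TV})$, and Pinsker's inequality gives $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}\le1/2$.

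**(F3)** (van Trees; see Gill and Levit, 1995.) Give $\theta$ the prior density $a^{-1}\cos^2\{\pi\theta/(2a)\}$ on $[-a,a]$. In a regular model with Fisher information $\mathcal I(\theta)$, every estimator has Bayes mean squared error at least $\{E\mathcal I(\theta)+\pi^2/a^2\}^{-1}$. Our likelihood ratios are uniformly bounded positive polynomials in $\theta$, so regularity holds.

**(F4)** (Donsker–Varadhan.) For bounded $f$, $E_Pf\le\mathrm{KL}(P\|P')+\log E_{P'}e^f$.

The next lemma shows that every record satisfying Assumption 3 contains an approximate cycle that can be read from its past.

**Lemma 1.** *Let $Q$ satisfy Assumption 3, let $d\ge1$, and let $\epsilon\in(0,1)$. There are a finite $r_0$ and labels $\ell_s=\ell(X_{s-r_0},\dots,X_s)\in([d]\times[L])\cup\{*\}$ such that:*

*(i) each label $(c,k)$ has probability at most $1/(dL)$;*

*(ii) with probability at least $1-\epsilon$, the labels $\ell_0,\dots,\ell_{L-1}$ are a permutation of $(c,1),\dots,(c,L)$ for some $c$.*

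*Proof.* Let $\sigma$ be the shift. It is invertible, ergodic, and measure preserving on a non-atomic standard probability space. Rokhlin's lemma (Halmos, 1956) then gives, for every $H$, a set $B$ such that $B,\sigma B,\dots,\sigma^{H-1}B$ are disjoint and have total probability at least $1-\epsilon/3$.

Choose $H\ge3L/\epsilon$ divisible by $L$. Since there are no atoms, we can shrink $B$ so that the total is exactly $1-\epsilon/3$, and split it into equally likely sets $B_1,\dots,B_d$. Give $\sigma^tB_c$ the label $(c,1+(t\bmod L))$ for $0\le t<H$, and give all other paths the label $*$.

Each $(c,k)$ now has probability $(1-\epsilon/3)/(dL)$. Property (ii) can fail only outside the tower or in its top $L-1$ levels. These have total probability at most $2\epsilon/3$.

Approximate the labeling by a function of finitely many coordinates, with disagreement probability at most $\epsilon/(3dL)$. Then (i) holds, and a union bound over $L$ minutes gives (ii). Finally, delay the labels until they depend only on the past. By stationarity, this does not change the law of the label process. $\square$

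### C. Proof of Theorem 2

*Upper bounds.* Put $\xi_{ij}=W_{ij}\phi_{ij}$ and $v_{ij}=E(\xi_{ij}\mid G_{ij})$. Then
$$\hat V-V=\frac1N\sum_{i,j}(\xi_{ij}-v_{ij})+\frac1n\sum_i\Big(\frac1J\sum_jv_{ij}-V\Big).\tag{6}$$
The first sum consists of martingale differences, ordered participant by participant. Since $E\xi^2\le EW^2/q$, the first term has $L^2$ norm at most $\{EW^2/(qN)\}^{1/2}$.

Theorem 1, applied conditionally, gives $|v_{ij}|\le2P(\tau<\infty\mid G_{ij})$. The second term is an average of independent centered variables. Its norm is at most $2/\sqrt n$ in general, and at most $2P(\tau<\infty)/\sqrt n$ in $\mathcal M(Q)$. This proves (a).

Shortening the deadline to $b$ changes the effect by at most $2P(b\le\tau<\infty)$. Apply the preceding bounds to the shortened trigger and use $2\le q^{-1/2}$. This proves the upper bound in (b).

*Lower bound.* We first find a function $f$ of $Z_0$, with values in $[0,1]$, such that
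$$Ef^2\le1/N,\qquad E(Wf)\ge\tfrac12\min_bF(b).\tag{7}$$
If $P(W>0)\le1/N$, take $f=1(W>0)$. Then $E(Wf)=F(0)$.

Otherwise, consider $E\min(1,W/\lambda)^2$. It is continuous in $\lambda$ and tends to zero. At $\lambda=1$ it equals $P(W>0)$, because $W$ is an integer. Choose $\lambda\ge1$ at which it equals $1/N$, and let $f=\min(1,W/\lambda)$. Then
$$E(Wf)=E(W-\lambda)_++\lambda^{-1}E\min(W,\lambda)^2=E(W-\lambda)_++\lambda/N.$$
For $b=\min(\lceil\lambda\rceil,L)$, we have $(W-b)_+\le(W-\lambda)_+$ and $\min(W,b)\le2\min(W,\lambda)$. By (5), $F(b)\le E(W-\lambda)_++2\lambda/N$. This proves (7).

Compare the binary laws with means $f/2$ and $0$. By (F1), their divergence is at most $NEf^2/4\le1/4$. By (3), their effects differ by $E(Wf)/2$. So (F2) gives minimax error at least $\min_bF(b)/16$.

Next, give each participant one sign $\zeta_i$, independent of the records, and set $R_s(1)=\zeta_i$ in all her windows. These laws lie in $\mathcal M(Q)$. Compare $E\zeta_i=1/(2\sqrt n)$ with $E\zeta_i=0$. The divergence is at most $1/4$ even if every sign is revealed, and the effects differ by $P(\tau<\infty)/(2\sqrt n)$. The minimax error is therefore also at least $P(\tau<\infty)/(8\sqrt n)$. Together, the two bounds show that $\rho$ is at most $16+8=24$ times that error. $\square$

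### D. Proof of Theorem 3

*(a)* Joint stationarity gives $E(WAR/p)=E\sum_sw_s(Z_s)R_s(1)$. The second moment of $WAR/p$ is at most $EW^2/p\le L/p$. The remaining part of the effect, $E\sum_sw_s(Z_s)R_s(0)$, is determined by $Q$. This proves the first claim.

Without knowing $Q$, average the unbiased score
$$\frac{WAR}{p}-\frac{1-A}{1-p}\sum_sw_s(Z_s)R_s(0).$$
Its two terms have product zero, so its second moment is at most $L/p+1/(1-p)$.

*(b)* Apply Lemma 1 with $d=1$, and write the labels as $k\in[L]$. Trigger $k$ waits for label $k$. It fires with probability $\alpha_k\ge1-\epsilon$. Consider the binary laws with mean $\sum_k\theta_k1(\ell_0=k)$. The effect of trigger $k$ is $\alpha_k\theta_k$ plus a constant determined by $Q$.

Give the $\theta_k$ independent priors as in (F3), with $a<1$. Let $N_k$ be the number of suggestions sent at label $k$. The budget gives $\sum_kEN_k\le pN$ under the joint law of parameters and data. Fix $k$ with $EN_k\le x:=pN/L$.

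The design contributes no factor involving $\theta$ to the likelihood. The score for $\theta_k$ is the sum of $R/(1+\theta_kR)$ over the suggestions sent at label $k$, where $R$ is the response. Each summand has conditional mean zero and conditional variance $1/(1-\theta_k^2)$. Hence the average Fisher information is at most $x/(1-a^2)$, even for an adaptive design.

Apply (F3), treating the other coordinates of $\theta$ as observed. With $a^2=\pi/(\pi+\sqrt x)$, the Bayes mean squared error for $\theta_k$ is at least
$$\left(\frac{x}{1-a^2}+\frac{\pi^2}{a^2}\right)^{-1}=\frac1{(\sqrt x+\pi)^2}.$$
Multiplying by $\alpha_k^2$ proves the claim for the list. Letting $\epsilon\downarrow0$ proves (2).

*(c)* Use the same labels. Let $C_k$ be the event that $\ell_0=k$ and that $\ell_{-(L-1)},\dots,\ell_0$ is a permutation of $[L]$. These events are disjoint and have total probability at least $1-\epsilon$. On $C_k$, trigger $k$ has weight $L$.

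Fix $\eta>0$ and put $f_k=1_{C_k}/(D+\eta)$. Consider the binary laws with mean $\theta f_k$, where $|\theta|\le a<\eta$. The effect of trigger $k$ is $\theta L\,Ef_k$ plus a constant. Applying (3) to the rule used by the trial, the Fisher information is
$$N\,E\frac{Df_k^2}{1-\theta^2f_k^2}\le\frac{N\,Ef_k}{1-a^2/\eta^2}.$$
Apply (F3), let $N\to\infty$, and then let $a\downarrow0$. This gives $\liminf N\mathcal E_N\ge L^2Ef_k$ for each $k$. Averaging over $k$,
$$\liminf_{N\to\infty} N\mathcal E_N\ge L\left\{E\frac1{D+\eta}-\frac\epsilon\eta\right\}.$$
Let $\epsilon\downarrow0$ and then $\eta\downarrow0$. Finally, Jensen's inequality gives $E(1/D)\ge1/ED\ge1/p$, with equality throughout only if $D=p$ almost surely. $\square$

### E. Proof of Theorem 4

*(a)* Regret never exceeds 4, so we may assume $L\log(2M)\le N$. The martingale differences in (6) are bounded by $2L/q$ and have conditional variance at most $L/q$. Since $e^y\le1+y+y^2$ for $|y|\le1$, their sum has moment generating function at most $\exp(\lambda^2NL/q)$ for $|\lambda|\le q/(2L)$.

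Sum this bound over the rules and both signs, and apply Jensen's inequality. The expected maximum over $\Pi$ of the absolute first term in (6) is at most
$$\frac{\log(2M)}{\lambda N}+\frac{\lambda L}q.$$
Take $\lambda=(q/2)\{\log(2M)/(NL)\}^{1/2}$, which is admissible. The bound becomes $(2/q+1/2)\{L\log(2M)/N\}^{1/2}$.

For the second term in (6), Hoeffding's lemma gives the corresponding bound $2\{2\log(2M)/n\}^{1/2}$. The regret is at most $2E\max_\Pi|\hat V-V|$, which proves (a).

*(b) Construction.* Put $d=\lfloor\log M/\log L\rfloor$, so that $d\log L\ge\frac12\log M$. Apply Lemma 1 with $\epsilon=0.05$. For $v\in[L]^d$, let $\Lambda_v=\{(c,v_c):c\in[d]\}$. Rule $v$ sends at the first minute with a label in $\Lambda_v$, or at minute $L-1$ if there is none. These $L^d\le M$ rules form $\Pi$.

For $0<\delta\le1/4$, let $P_v$ be the binary law with mean
$$R_0(0)+\tfrac12+\delta\,1(\ell_0\in\Lambda_v).$$
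Let $P_0$ be the law with $\delta=0$. All these means lie in $[-1/2,3/4]$. By (F1), each response affected by $\delta$ contributes at most $3\delta^2$ to a divergence, in either direction.

Under $P_v$, rule $v$ has effect at least $1/2+0.95\delta$. For any rule with weight $W$, put
$$x_{ck}=d\,E[W1\{\ell_0=(c,k)\}].$$
Lemma 1(i) and $W\le L$ give $0\le x_{ck}\le1$, and $EW\le1$ gives $\sum_{c,k}x_{ck}\le d$. By (3), the rule has effect at most $1/2+\delta Y$, where
$$Y=\frac1d\sum_cx_{c,v_c}.$$
Draw $v$ uniformly and let $x$ correspond to the learned rule. It suffices to show $EY\le0.85$, since the average regret is then at least $\delta/10$.

*Non-adaptive trials.* The law of the delivery labels does not depend on $v$, and a given label belongs to $\Lambda_v$ with probability at most $1/L$. The mutual information $\mathcal J$ between $v$ and the data therefore satisfies
$$\mathcal J\le E_v\,\mathrm{KL}(P_v\|P_0)\le3\delta^2N/L.$$
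For $y\in[0,1]$, convexity gives $L^y\le1+(L-1)y$. So for fixed $x$ and an independent uniform $v$,
$$E_vL^{dY}\le\prod_c\Big\{1+\frac{L-1}L\sum_kx_{ck}\Big\}\le e^{d(1-1/L)}.$$
Apply (F4) to $dY\log L$, comparing the joint law of $v$ and the data with the product of its marginals. This yields
$$EY\le\frac{\mathcal J}{d\log L}+\frac{1-1/L}{\log L}\le\frac{\mathcal J}{d\log L}+\frac34.\tag{8}$$
Take $\delta=\min\{1/4,(dL\log L/N)^{1/2}/6\}$. Then $EY\le1/12+3/4<0.85$, which proves the first bound.

*Adaptive trials.* We use a truncated form of the change of measure for bandits in Auer et al. (2002). Let $N_c$ count the suggestions sent at labels $(c,\cdot)$, and put $y_c=\sum_kx_{ck}$.

Let $P_{v,-c}$ be $P_v$ with the increment $\delta$ removed at label $(c,v_c)$. Let $P'_{v,c}$ retain that increment only during the first $\lfloor5N/d\rfloor$ suggestions sent at labels $(c,\cdot)$. Then $P'_{v,c}$ and $P_v$ agree on the event $\{N_c\le5N/d\}$. Since $P_{v,-c}$ does not depend on $v_c$, the chain rule gives
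$$E_v\,\mathrm{KL}(P_{v,-c}\|P'_{v,c})\le15\delta^2N/(dL).$$

The variable $(x_{c,v_c}-y_c/L)1(N_c\le5N/d)$ lies in $[-1,1]$. It has mean zero under $P_{v,-c}$ after averaging over $v_c$. By Pinsker's and Jensen's inequalities, its mean under $P_v$, averaged over $v$, is at most $\delta\{30N/(dL)\}^{1/2}$.

At most $d/5$ indices $c$ have $N_c>5N/d$, and $\sum_cy_c/L\le d/2$. Hence
$$EY\le\frac12+\frac15+\delta\{30N/(dL)\}^{1/2}.$$
Taking $\delta=\min\{1/4,(dL/N)^{1/2}/40\}$ gives $EY\le0.85$ and proves the second bound.

*(c)* Keep the same $d$. Give each participant a type $c$, uniform on $[d]$. In each window her record displays a label $(c,k)$, where $k$ cycles through $[L]$ from an independent uniform phase. She is always available and takes no steps without a suggestion, so $R_s(0)=-1$.

Given her type, draw independent signs $\zeta_1,\dots,\zeta_L$ with means $\delta1(k=v_c)$. In all her windows, set $R_s(1)=\zeta_k$ when the label is $(c,k)$. The independent uniform phases make Assumption 2 hold conditionally.

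Use the rules from (b). Rule $v$ has effect $1+\delta$. Each label has probability $1/(dL)$, so the constraints on $x$ still hold, and every rule has effect at most $1+\delta Y$. Even if all signs are revealed, (F1) gives $\mathcal J\le n\delta^2$. With $\delta=\min\{1/4,(d\log L/n)^{1/2}/4\}$, inequality (8) gives $EY\le13/16$. The average regret is at least $3\delta/16$. $\square$
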